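# Diversity-Preserving $K$-Armed Bandits: The Achievable Regret Rates for Every Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diversity-preserving bandits of Celis et al. (2019), each arm is drawn from a distribution that the learner must pick in a given closed set $\mathcal P$. Hadiji et al. (2024) obtained distribution-dependent regret rates for polytopes and a $\ln^2T$ bound for a ball, and asked for a general theory. We determine, for every closed set $\mathcal P$ and every rate $\rho$, whether one strategy can have regret $O(\rho(T))$ on all sub-Gaussian problems. The rate must be achievable when all rewards are observed, a property that we characterize through the support function of $\mathcal P$. It must also cover the cost of exploration, which takes only three forms: nothing, $\ln T$, or anything growing faster than $\ln T$. For semialgebraic sets, and more generally for sets definable in an o-minimal structure, the optimal rate is constant or exactly $\ln T$, with no gap or curvature assumption. The same proof gives logarithmic regret on every environment in finite episodic policy optimization over any compact definable policy class. In contrast, smooth strictly convex sets may force rates arbitrarily close to $\sqrt T$.

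## 1 Introduction

A platform that allocates attention, tasks or bandwidth is often required to keep its allocations diverse while it learns which options pay best. Natural requirements include minimal exposures, a floor on the entropy, and a bound on the divergence from a reference allocation. Only the first is described by finitely many linear inequalities. The others leave a continuum of candidate optimal allocations with no gap between them, so the classical theory of distribution-dependent regret does not apply.

**The question of Hadiji et al. (2024).** Celis et al. (2019) model such a requirement by a set $\mathcal P$ of admissible distributions over $K$ arms. Hadiji et al. (2024) showed that observing the arm actually drawn can reduce the regret drastically, because playing well then also explores. They treated polytopes and one curved example, and left the rates for general sets open.

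**Overview of our results.** We answer this question for all closed sets. Observing the arm drawn is always nearly as good as observing the rewards of all arms, and we identify exactly what is lost. All remaining difficulty lies in a non-interactive estimation problem governed by the geometry of $\mathcal P$.

### 1.1 The diversity-preserving setting and the notion of achievable rate

The model $\mathcal D$ is a set of $1$-sub-Gaussian distributions containing the Gaussian distributions $\mathcal N(x,1)$, $x\in\mathbb R$. Other variances are handled by scaling, and the Gaussian distributions are needed only for lower bounds. A bandit problem is a vector $\nu\in\mathcal D^K$, with mean vector $\mu\in\mathbb R^K$. We write
$$h(\mu)=\max_{p\in\mathcal P}\langle p,\mu\rangle\qquad\text{and}\qquad \Delta_\mu(p)=h(\mu)-\langle p,\mu\rangle .$$

> **Box A: Protocol (Celis et al., 2019)**
>
> The closed set $\mathcal P$ of distributions over $[K]$ is known, and $\nu$ is not. For $t=1,2,\dots$:
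> 1. The learner picks $p_t\in\mathcal P$, possibly at random.
> 2. An arm $A_t\sim p_t$ is drawn and observed.
> 3. A reward $Y_t\sim\nu_{A_t}$ is drawn and observed.
>
> The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_\mu(p_t)$.

A convex combination of elements of $\mathcal P$ can be played by randomizing, so we assume that $\mathcal P$ is convex. We delete the arms that no element of $\mathcal P$ can draw, and fix $p^\circ\in\mathcal P$ with positive coordinates. The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|$, and $\operatorname{dist}$ refers to the latter. Note that $0\le\Delta_\mu\le K\|\mu\|$ and $|\Delta_\mu-\Delta_y|\le K\|\mu-y\|$.

**Definition 1.** A *rate* is a nondecreasing function $\rho:\mathbb N\to[1,\infty)$. It is *achievable* if some strategy satisfies $R_T=O(\rho(T))$ on every problem in $\mathcal D^K$. The constant may depend on the problem. The rate $\ln T$ stands for $\max\{1,\ln T\}$.

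The full-information counterpart is as follows. Throughout, $Z\sim\mathcal N(0,I_K)$.

**Definition 2.** A *rule* $g$ is a sequence of Borel maps $g_t:\mathbb R^K\to\mathcal P$. Let
$$w_t(g,\mu)=\mathbb E\,\Delta_\mu\big(g_t(\mu+Z/\sqrt t)\big),\qquad W_T(g,\mu)=\sum_{t\le T}w_t(g,\mu).$$
A rate $\rho$ is *estimable* if some rule satisfies $W_T(g,\mu)=O(\rho(T))$ for every $\mu\in\mathbb R^K$.

Exploration is governed by the *price* of an arm, that is, the smallest regret at which one observation of it can be bought:
$$\kappa_a(\mu)=\inf\big\{\Delta_\mu(p)/p_a:\ p\in\mathcal P,\ p_a>0\big\},\qquad \mathrm{Free}_a=\{\mu:\kappa_a(\mu)=0\}.$$
An arm can be free although no optimal distribution draws it, for instance when $\mathcal P$ is tangent to the face $\{p_a=0\}$. As an infimum of continuous functions, $\kappa_a$ is upper semicontinuous.

**Definition 3.** The set $\mathcal P$ is of
- *type I* if $p_a>0$ for all $p\in\mathcal P$ and all $a$;
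- *type II* if it is not of type I and each $\mathrm{Free}_a$ is $F_\sigma$, that is, a countable union of closed sets;
- *type III* otherwise.

### 1.2 Overview of our results and comparison to Hadiji et al. (2024)

**Their results.** For polytopes, their UCB strategy has regret $O(\ln T)$, and bounded regret when all optimal distributions charge all arms. They complement this with a $\ln T$ lower bound. For a ball in the relative interior of the simplex they prove $O(\ln^2T)$, and they conjecture the same rate for other quadratically curved sets.

**The characterization: Sections 2 and 3.** Our main result, Corollary 1, is the following table.

| Type of $\mathcal P$ | $\rho$ is achievable if and only if |
|---|---|
| I | $\rho$ is estimable |
| II | $\rho$ is estimable and $\liminf\rho(T)/\ln T>0$ |
| III | $\rho$ is estimable and $\rho(T)/\ln T\to\infty$ |

Theorem 3 characterizes estimability by a countable decomposition of $\mathbb R^K$ into sets on which $h$ has small Jensen gaps. When no such decomposition exists, a single prior defeats every strategy almost surely.

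**Tame and wild sets: Section 4.** For definable sets and for smooth sets with positive curvature, the optimal rate is exactly $\ln T$. The only exception is that of polytopes of type I, where it is constant. The conjectured $\ln^2T$ rate is thus achievable, by a strategy other than UCB, and it is not optimal, even for the ball. Outside these classes, all three types and a continuum of optimal rates occur.

**Policy optimization: Section 5.** The upper bound uses the feedback only through a simple sampling property. It therefore extends to episodic environments with unknown dynamics.

### 1.3 Literature review

**Structured bandits.** The theory of Graves and Lai (1997), developed further by Lattimore and Szepesvári (2017), Dong and Ma (2023), and Wagenmaker and Foster (2023), identifies optimal logarithmic regret. Its upper bounds rely on finitely many decisions, a positive gap, or related regularity. Our selection step borrows the guess, check and fall back architecture of Lattimore and Szepesvári, and of Dong and Ma.

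**Curvature and mediator feedback.** Huang et al. (2017) prove logarithmic full-information regret on positively curved sets, and Mayo (2026) gives local asymptotics on $\ell_p$ balls. Bolte et al. (2011) establish quadratic growth for *generic* linear objectives on semialgebraic sets, whereas we must handle all objectives. In policy optimization with mediator feedback, Metelli et al. (2021) and Eldowa et al. (2024) obtain bounded or polylogarithmic regret for finite policy classes. Papini et al. (2019) obtain $\widetilde O(\sqrt T)$ for compact ones.

**Rates with problem-dependent constants.** The closest work in spirit is that of Kleinberg and Slivkins (2010) on Lipschitz bandits. Definition 1 is their notion of tractability. They also use doubly exponential phases, and they exhibit spaces of infinitely many arms on which every rate above $\ln T$ is achievable while $\ln T$ is not. Bousquet et al. (2021) ask the analogous question in supervised learning.

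Countable decompositions appear in nonuniform learning (Benedek and Itai, 1994) and in hypothesis testing (Dembo and Peres, 1994). Ramdas (2026) uses countable covers and Baire's theorem to study when the optimal constant is attainable in ordinary bandits. Our device of selecting the first closed set that is close to the data goes back to Hodges' estimator and to Dembo and Peres.

## 2 A strategy that guesses, checks and exploits

**Theorem 1.** *Let $\rho$ be estimable.*
1. *If $\mathcal P$ is of type I, then $\rho$ is achievable.*
2. *If $\mathcal P$ is of type II, then $\rho(T)+\ln T$ is achievable.*
3. *For any $\mathcal P$, if $\rho(T)/\ln T\to\infty$, then $\rho$ is achievable.*

We describe the strategy here and analyze it in Appendix A. Fix a rule $g$ witnessing that $\rho$ is estimable, and define its smoothed version
$$\bar g_t(y)=\mathbb E\,g_t\big(y+Z/\sqrt{2t}\big)\in\mathcal P .$$

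**Sampling.** For $p_a>0$, the call $\mathrm{Sample}(p,a,n)$ plays $p$ until arm $a$ has been drawn $n$ more times. It returns the average $\hat\mu_a$ of these $n$ rewards. We use only the following property, which holds conditionally on the past.

> **(S)** The call lasts at least $n$ rounds, and at most $2n/p_a$ rounds in expectation. Moreover, $\mathbb P(|\hat\mu_a-\mu_a|\ge x)\le2e^{-nx^2/3}$ for all $x>0$.

**Exploitation.** For a nonempty $S\subseteq[K]$ and an integer $M\ge1$, let $\mu^{S,M}$ be the vector equal to $\mu$ on $S$ and to $-M$ elsewhere. The pair $(S,M)$ is *valid* for $\mu$ if

- (V1) $\mu_a\ge-M$ for all $a\notin S$, and $h(\mu^{S,M})=h(\mu)$;
- (V2) $\Delta_{\mu^{S,M}}(p)\ge1/M$ for all $p\in\mathcal P$ such that $\min_{a\in S}p_a\le1/M$.

These are closed conditions on $\mu$, and every $\mu$ has a valid pair (Lemma 2).

> **Box B: The routine $(S,M)$**
>
> Let $q_0=p^\circ$. In block $k=0,1,\dots$:
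> 1. Let $y_{k,a}=\mathrm{Sample}(q_k,a,3\cdot2^{k+2})$ for $a\in S$, and $y_{k,a}=-M$ for $a\notin S$.
> 2. Let $q_k'=2^{-k}\sum_{2^k\le t<2^{k+1}}\bar g_t(y_k)$.
> 3. Let $q_{k+1}=q'_k$ if $\min_{a\in S}q'_{k,a}>1/M$, and $q_{k+1}=p^\circ$ otherwise.

In type I, the pair $([K],M)$ is valid for all $\mu$ when $M$ is large, and the strategy is just this routine. In the other cases, a suitable pair has to be found.

**Pieces.** Cover $\mathbb R^K$ by nonempty compact sets $F_1,F_2,\dots$, each with a pair $(S_n,M_n)$ that is valid throughout $F_n$. In type II, $\mathbb R^K$ is covered, for each $a$, by countably many closed subsets of $\mathrm{Free}_a$ together with the closed sets $\{\kappa_a\ge K/j\}$, $j\ge1$. By taking intersections, we may then also assume that each piece comes with $G_n\subseteq[K]$ and $\delta_n\in(0,1]$ such that
$$\text{on }F_n,\qquad \kappa_a=0\ \text{ for }a\in G_n,\qquad \kappa_a\ge K\delta_n\ \text{ for }a\notin G_n. \tag{1}$$

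For $\eta\ge0$, let $n_\eta(y)=\min\{n:\operatorname{dist}(y,F_n)\le\eta\}$. By the triangle inequality,
$$n_\eta(y)=n_0(\mu)\quad\text{if}\quad\|y-\mu\|\le\eta\ \text{ and }\ 2\eta<\operatorname{dist}(\mu,F_m)\text{ for all }m<n_0(\mu). \tag{2}$$
The last condition holds for small $\eta$ because the pieces are closed.

> **Box C: Selection at level $\ell$**
>
> Let $\eta=\ell^{-1/4}$, and write $\mathrm{Est}(p,a,r)=\mathrm{Sample}(p,a,\lceil3\ell/r^2\rceil)$.
>
> 1. **Guess.** Let $y_a=\mathrm{Sample}(p^\circ,a,\ell)$ for all $a$. Let $n=n_\eta(y)$, and let $d$ be the minimum of $\delta_n$ and of the $\operatorname{dist}(y,F_m)$, $m<n$. If $d<8\eta$, go to Step 3.
> 2. **Check.** For each arm $a$, let $\hat\kappa_a=\min_{p\in\mathcal P}(\Delta_y(p)+\eta)/p_a$, attained at $q^{(a)}$.
>    - Test whether $|\mathrm{Est}(p^\circ,a,d/8)-y_a|\le d/4$.
>    - If $\hat\kappa_a\le1$, also test whether $|\mathrm{Est}(q^{(a)},a,\sqrt{\hat\kappa_a})-y_a|\le2\sqrt{\hat\kappa_a}$.
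>
>    If all tests pass, return $n$.
> 3. **Fall back.** Let $y'_a=\mathrm{Est}(p^\circ,a,\eta)$ for all $a$, and return $n_\eta(y')$.

The strategy works in epochs $k=1,2,\dots$. It runs Box C at level $\ell_k=2^k$ and gets an index $n$. It then runs the routine $(S_n,M_n)$ for $\lceil e^{\ell_k}\rceil$ rounds. Each index has its own copy of its routine, which is paused between epochs and never restarted. For part 3 of the theorem, the selection consists of Step 3 alone, with a radius $\eta_k$ that tends to zero slowly.

**Intuition of the proof and proof techniques.** A valid pair singles out arms that good play keeps drawing and that determine the optimal value. On these arms the routine can imitate the full-information rule.

The difficulty is to certify the pair for a regret of $O(\ln T)$. A piece may have empty interior, so deciding that $\mu$ lies in it seems to require estimates of vanishing error, hence more than order $\ln T$ draws of each arm. Two facts resolve this.

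First, an arm with a positive price needs only a fixed accuracy, since a small error on its mean changes all gaps by a bounded factor. Second, a free arm can be bought at an estimated price $\hat\kappa_a\to0$, so a regret of order $\ell$ buys about $\ell/\hat\kappa_a$ draws. The $F_\sigma$ condition is what allows each piece to record which arms are of which kind.

## 3 Lower bounds / Characterization of the achievable rates

### 3.1 The cost of exploration

The next result, proved in Appendix B, shows that no part of Theorem 1 can be improved.

**Theorem 2.** *Let $\rho$ be achievable. Then $\rho$ is estimable. If $\mathcal P$ is not of type I, then $\liminf\rho(T)/\ln T>0$. If $\mathcal P$ is of type III, then $\rho(T)/\ln T\to\infty$.*

### 3.2 The cost of estimation

For a finitely supported distribution $\pi$ on $\mathbb R^K$, let $X\sim\pi$ be independent of $Z$. Consider the Jensen gap of $h$ at resolution $1/\sqrt t$,
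$$\beta_t(\pi)=\mathbb E\,h(X)-\mathbb E\,h\big(\mathbb E[X\mid X+Z/\sqrt t\,]\big).$$
For $F\subseteq\mathbb R^K$, let $V_T(F)=\sup_\pi\sum_{t\le T}\beta_t(\pi)$, where $\pi$ ranges over the finitely supported distributions on $F$. We say that $F$ is *$\rho$-easy* if $V_T(F)=O(\rho(T))$.

**Theorem 3.** *If $\mathbb R^K$ is a countable union of $\rho$-easy sets, then $\rho$ is estimable. Otherwise, there is a compactly supported probability distribution $\Pi$ such that every rule $g$ satisfies*
$$\limsup_{T\to\infty}W_T(g,\mu)/\rho(T)=\infty\qquad\text{for $\Pi$-almost every }\mu .$$
*The same then holds for the regret of every bandit strategy on the Gaussian problem with means $\mu$.*

### 3.3 The characterization

Theorems 1, 2 and 3 combine into our main result.

**Corollary 1.** *For any closed set $\mathcal P$, a rate $\rho$ is achievable if and only if both conditions below hold.*
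- *$\mathbb R^K$ is a countable union of $\rho$-easy sets.*
- *$\mathcal P$ is of type I; or it is of type II and $\liminf\rho(T)/\ln T>0$; or it is of type III and $\rho(T)/\ln T\to\infty$.*

For polynomial rates, the criterion can be stated without any reference to probability. Say that $F$ is *$s$-flat* if
$$\omega_F(r):=\sup_{y\in\mathbb R^K}\ \inf_{p\in\mathcal P}\ \sup_{\mu\in F}\ \Delta_\mu(p)\,e^{-|y-\mu|^2/r^2}=O(r^s)\qquad\text{as }r\to0 .$$
In words, within each window of width $r$, one distribution is optimal up to $O(r^s)$ for all points of $F$.

**Corollary 2.** *For $0<\alpha\le1/2$, the rate $T^\alpha$ is achievable if and only if $\mathbb R^K$ is a countable union of $(2-2\alpha)$-flat sets.*

*If $\mathbb R^K$ is a countable union of $2$-flat sets, then $\ln T$ is estimable. This is the case when $\mathbb R^K$ is a countable union of sets on each of which some choice $p(\mu)$ of an optimal distribution is locally Lipschitz.*

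Theorem 3 and Corollary 2 are proved in Appendix C.

## 4 Examples: tame and wild diversity-preserving sets

A set is *definable* if it is definable in some o-minimal expansion of the real field (van den Dries, 1998). This covers all semialgebraic sets. By Wilkie (1996), it covers every set described by a finite formula using polynomials, exponentials, logarithms, inequalities and quantifiers over the reals. Entropy floors, Kullback–Leibler balls, $\ell_q$ balls, semidefinite constraints, and their finite intersections and convex hulls are examples.

**Theorem 4.** *Assume that $\mathcal P$ is definable, or that $K\ge3$ and $\mathcal P$ is a convex body of the hyperplane $\{\sum_ap_a=1\}$ whose boundary is $C^2$ with positive curvature. If $\mathcal P$ is a polytope of type I, then bounded regret is achievable. In all other cases, $\rho$ is achievable if and only if $\liminf\rho(T)/\ln T>0$.*

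The proof is in Appendix D. The upper bound covers every problem, including those with ties, tangencies or vanishing curvature. Simple rules fail there. If the boundary looks like the graph of $x^4$ at the optimal distribution, then playing the empirical optimum costs order $t^{-2/3}$ per round, hence $T^{1/3}$ in total, even with full information.

Some assumption on $\mathcal P$ is needed, as the following examples show (see Appendix E).

**Proposition 1.**
1. *Let $\rho$ be a rate such that $\rho(mT)\le Cm^\alpha\rho(T)$ for all integers $m,T\ge1$, for some $C$ and some $\alpha<1/2$. There is a set of type I, with $K=3$, for which a rate $\rho'$ is achievable if and only if $\rho=O(\rho')$.*
2. *For every rate $\rho=o(\sqrt T)$, there is a strictly convex set of type I, with $K=3$ and a $C^\infty$ boundary, for which $\rho$ is not achievable.*
3. *There is a set of type III, with $K=4$, for which $\rho$ is achievable if and only if $\rho(T)/\ln T\to\infty$.*

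By part 1, each of $\ln\ln T$, $\ln^2T$ and $T^{1/3}$ is the optimal rate of some set. By part 2, uniformly fast convergent strategies, whose regret is $o(T^\alpha)$ for all $\alpha>0$ on all problems, need not exist. By part 3, there need not be an optimal rate at all.

## 5 An extension to policy optimization

Consider independent episodes of $H$ steps, with finite sets of observations and actions. The law of each observation given the earlier part of the episode is unknown and arbitrary, so Markov decision processes and their partially observed versions are included. Each episode reveals its trajectory and a return in $[0,1]$, whose law given the trajectory does not depend on the policy. A policy is a finite table of conditional action probabilities. The learner picks one policy per episode in a known class $\Xi$, and competes with the best policy in $\Xi$.

**Theorem 5.** *If $\Xi$ is compact and definable, then some strategy has regret $O(\ln T)$ over $T$ episodes on every environment.*

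Examples are memoryless policies under partial observation, policies with entropy floors, and softmax neural networks with bounded weights and ReLU or sigmoid activations. No gap, uniqueness, curvature or coverage assumption is made, and $\Xi$ need not contain a globally optimal policy. The proof is in Appendix D.

## 6 Conclusion and limitations

We characterized the distribution-dependent rates achievable for every closed diversity-preserving set. Compared to full information, bandit feedback costs nothing, $\ln T$, or arbitrarily little more than $\ln T$.

The results concern rates only. The constants depend on the problem, they are not optimized, and we prove no simultaneous worst-case guarantee. The strategies establish what is possible and are not meant to be computationally efficient. The upper bounds hold for every $1$-sub-Gaussian model, but the lower bounds use Gaussian rewards with arbitrary means. Smaller models may therefore admit faster rates.

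## Appendix A. Proof of Theorem 1: Analysis of the strategy

This appendix uses the feedback only through (S). Both here and in Appendix C, $\mathcal P$ may be any compact convex subset of $[0,1]^K\setminus\{0\}$ containing a vector $p^\circ$ with positive coordinates. Constants in $O(\cdot)$ may depend on $\mathcal P$ and $\mu$.

### A.1 The routines

**Lemma 1.** *For every rule $g$ and all $t,y,\mu$, we have $\Delta_\mu(\bar g_t(y))\le2^{K/2}e^{t|y-\mu|^2}w_t(g,\mu)$.*

*Proof.* Since $|x-\mu|^2/2\le|x-y|^2+|y-\mu|^2$, the density of $y+Z/\sqrt{2t}$ is at most $2^{K/2}e^{t|y-\mu|^2}$ times that of $\mu+Z/\sqrt t$. The function $\Delta_\mu$ is affine and is nonnegative on $\mathcal P$. ∎

**Lemma 2.** *Every $\mu$ has a valid pair. If $(S,M)$ is valid for $\mu$, then $\Delta_\mu\le\Delta_{\mu^{S,M}}$ on $\mathcal P$, and $\kappa_a(\mu)=0$ for all $a\in S$.*

*Proof.* Let $S$ be minimal for inclusion among the supports of the optimal distributions. Let $M_0>\|\mu\|$ and $x=\mu^{S,M_0}$. Then $x\le\mu$ coordinatewise, strictly outside $S$, and $h(x)=h(\mu)$. A distribution that is optimal for $x$ is thus optimal for $\mu$ and supported in $S$. By minimality, its support is $S$.

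Hence the continuous function $p\mapsto\max\{\Delta_x(p),\min_{a\in S}p_a\}$ has a positive minimum $\varepsilon$ on $\mathcal P$. Increasing $M_0$ leaves $h(x)$ unchanged and can only increase $\Delta_x$. So $(S,M)$ is valid for all $M>\max\{M_0,1/\varepsilon\}$.

For any valid pair, (V1) gives $\Delta_\mu\le\Delta_{\mu^{S,M}}$. A distribution that is optimal for $\mu^{S,M}$ is therefore optimal for $\mu$, and it charges every arm of $S$ by (V2). ∎

Call $(S,M)$ *good* for the true mean $\mu$ if it is valid for some $\mu'$ that agrees with $\mu$ on $S$ and satisfies $\Delta_\mu\le2\Delta_{\mu'}$ on $\mathcal P$. In particular, a valid pair is good.

**Lemma 3.** *If $(S,M)$ is good, then the first $T$ rounds of its routine have regret $O(\rho(T))$.*

*Proof.* Let $x=(\mu')^{S,M}$, which equals $\mu^{S,M}$. By Lemma 2, $\Delta_\mu\le2\Delta_x$.

If $\mathbb P(|U|\ge u)\le2e^{-2\lambda u^2}$ for all $u>0$, then $\mathbb Ee^{\lambda U^2}\le3$. We apply this with $\lambda=2^{k+1}$ to the successive calls of block $k$, and obtain $\mathbb E\exp(2^{k+1}|y_k-x|^2)\le3^K$. Lemma 1 then gives
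$$\mathbb E\,\Delta_x(q'_k)\le2^{K/2}3^K\,2^{-k}\sum_{2^k\le t<2^{k+1}}w_t(g,x).$$
By (V2), $\Delta_x(q_{k+1})\le(1+M\Delta_x(p^\circ))\,\Delta_x(q'_k)$.

The coordinates of $q_{k+1}$ on $S$ are bounded below by a positive constant. So block $k+1$ has conditional expected length $O(2^k)$, and expected regret $O\big(\sum_{2^k\le t<2^{k+1}}w_t(g,x)\big)$. It starts after more than $2^{k+1}$ rounds, so it matters only if $2^{k+1}\le T$. Block $0$ costs $O(1)$. The total is $O(1+W_T(g,x))=O(\rho(T))$. ∎

In type I, take $M$ with $1/M<\min_{p\in\mathcal P}\min_ap_a$. Then $([K],M)$ is valid for all $\mu$, and part 1 follows.

### A.2 The selection

We now assume (1). An index $n$ is *good* if $(S_n,M_n)$ is good.

**Lemma 4.** *If some $\mu'\in F_n$ agrees with $\mu$ on $G_n$ and satisfies $\|\mu-\mu'\|\le\delta_n$, then $n$ is good.*

*Proof.* Lemma 2 and (1) give $S_n\subseteq G_n$. By (1), $K\delta_np_a\le\Delta_{\mu'}(p)$ for $a\notin G_n$, so that
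$$|\langle p,\mu-\mu'\rangle|\le\delta_n\sum_{a\notin G_n}p_a\le\Delta_{\mu'}(p).$$
Thus $\langle p,\mu\rangle\le h(\mu')$ for all $p\in\mathcal P$, with equality when $p$ is optimal for $\mu'$. Hence $h(\mu)=h(\mu')$ and $\Delta_\mu\le2\Delta_{\mu'}$. ∎

**Lemma 5.** *Let $n^\star=n_0(\mu)$. The selection at level $\ell$ has expected regret $O(\ell)$. For $\ell$ large enough, it returns a good index $n\le n^\star$ with probability at least $1-6Ke^{-\ell}$.*

*Proof.* Say that a call $\mathrm{Est}(p,a,r)$ *misses* if its error is at least $r$. There are at most $3K$ such calls, so by (S) the probability that one misses is at most $6Ke^{-\ell}$. For $r\le1$, a call lasts at most $8\ell/(r^2p_a)$ rounds in expectation. The event $\mathcal E=\{\|y-\mu\|\le\eta\}$ fails with probability at most $2Ke^{-\sqrt\ell/3}$.

**Step 1: Regret.** The guess costs $O(\ell)$. Given $y$, the call that uses $q^{(a)}$ has expected length at most
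$$\frac{8\ell}{\hat\kappa_a\,q^{(a)}_a}=\frac{8\ell}{\Delta_y(q^{(a)})+\eta}. \tag{3}$$
All other calls to $\mathrm{Est}$ use $p^\circ$ and a radius at least $\eta$. So, whatever the past, the check and the fall back each have expected length $O(\ell^{3/2})$. Their contribution outside $\mathcal E$ is $o(1)$.

Let $d^\star>0$ be the minimum of $\delta_{n^\star}$ and of the $\operatorname{dist}(\mu,F_m)$, $m<n^\star$. Let $\ell$ be so large that $9\eta\le d^\star$. On $\mathcal E$, we have $n=n^\star$ by (2), and $d\ge d^\star-\eta\ge\max\{8\eta,d^\star/2\}$. The calls with radius $d/8$ thus cost $O(\ell)$. Also $\Delta_\mu(q^{(a)})\le\Delta_y(q^{(a)})+K\eta$, so by (3) each call using some $q^{(a)}$ costs at most $8K\ell$.

On $\mathcal E$, all tests pass unless a call of the check misses, because $\eta\le d/8$ and $\eta\le\sqrt\eta\le\sqrt{\hat\kappa_a}$. So the fall back contributes $O(\ell^{3/2}e^{-\ell})$ on $\mathcal E$. This proves the first claim.

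**Step 2: Correctness.** Suppose that no call misses. We do not assume $\mathcal E$. If the fall back is reached and $\ell$ is large, it returns $n^\star$ by (2), and $n^\star$ is good.

Suppose instead that the check returns $n$. Then $\|y-\mu\|\le3d/8<d$. So $\mu\notin F_m$ for all $m<n$, that is, $n\le n^\star$. In addition,
$$\operatorname{dist}(y,F_n)\le\eta,\qquad\|y-\mu\|\le\delta_n,\qquad|y_a-\mu_a|\le3\sqrt{\hat\kappa_a}\ \text{ whenever }\hat\kappa_a\le1. \tag{4}$$

There are finitely many indices $n\le n^\star$. It therefore suffices to show that $n$ is good whenever (4) has solutions $y^\ell$ for infinitely many $\ell$. Along a subsequence, $y^\ell$ converges to some $\mu'\in F_n$ with $\|\mu'-\mu\|\le\delta_n$. Let $a\in G_n$. For every $p$ with $p_a>0$,
$$\limsup\hat\kappa_a\le\lim\frac{\Delta_{y^\ell}(p)+\ell^{-1/4}}{p_a}=\frac{\Delta_{\mu'}(p)}{p_a}.$$
Since $\kappa_a(\mu')=0$, we get $\hat\kappa_a\to0$, and (4) gives $\mu'_a=\mu_a$. Lemma 4 concludes. ∎

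### A.3 Summing over the epochs

For $T\ge3$, only epochs with $\ell_k\le2\ln T$ can begin by round $T$. By Lemma 5, their selections cost $O(\sum_k\ell_k)=O(\ln T)$. Failing to return a good index $n\le n^\star$ costs $O(e^{-\ell_k}\lceil e^{\ell_k}\rceil)=O(1)$ per epoch in expectation.

Each copy of a routine may be driven by its own independent stream of randomness. Gaps are nonnegative, so its contribution up to round $T$ is at most the regret of its own first $T$ rounds. By Lemma 3, the finitely many good indices $n\le n^\star$ contribute $O(\rho(T))$. This proves part 2.

For part 3, use only the fall back, with $\eta=\eta_k$ given by
$$\eta_k^{-2}=\max\Big\{1,\ \inf_{T\ge e^{\ell_k/2}}\rho(T)/\ln T\Big\}.$$
The sequence $\eta_k$ is nonincreasing and tends to $0$. By (2), for large $k$ the selection returns $n^\star$ with probability at least $1-2Ke^{-\ell_k}$. If $k$ is the last epoch with $\ell_k\le2\ln T$, the selections cost in total $O(\ell_k/\eta_k^2)=O(\ln T+\rho(T))=O(\rho(T))$. The rest of the argument is unchanged. ∎

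## Appendix B. Proof of Theorem 2: Lower bounds

We write $R_T(\mu)$ for the regret on the Gaussian problem with means $\mu$.

**Step 1: From strategies to rules.** Realize the rewards as $Y_t=X_{t,A_t}$, where the $X_t\sim\mathcal N(\mu,I_K)$ are independent. Then $p_{t+1}$ is a function of $X_1,\dots,X_t$ and of independent randomization. The average $\bar X_t$ is sufficient, so $g_t(y)=\mathbb E[p_{t+1}\mid\bar X_t=y]\in\mathcal P$ does not depend on $\mu$. As $\Delta_\mu$ is affine,
$$R_{T+1}(\mu)=\mathbb E\,\Delta_\mu(p_1)+W_T(g,\mu),\qquad\text{hence}\qquad W_T(g,\mu)\le R_T(\mu)+K\|\mu\|. \tag{5}$$
Achievable rates are therefore estimable.

By Pinsker's inequality, the laws of $\mu+Z/\sqrt t$ and $\mu'+Z/\sqrt t$ are at total variation distance at most $\sqrt t\,|\mu-\mu'|/2$. So, for all rules,
$$|w_t(g,\mu)-w_t(g,\mu')|\le K\big(1+\|\mu\|\sqrt t\big)\,|\mu-\mu'|. \tag{6}$$
In particular, $W_T(g,\cdot)$ and $R_T$ are continuous.

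**Step 2: A change of measure.** Fix a strategy achieving $\rho$. Suppose that $\kappa=\kappa_a(\mu)>0$, and let $\mu'=\mu+2\kappa e_a$, where $e_a$ is the $a$-th basis vector. Some $q$ has $\Delta_\mu(q)<2\kappa q_a$, so $\gamma=h(\mu')-h(\mu)$ is positive. Since $\kappa p_a\le\Delta_\mu(p)$,
$$\Delta_\mu(p)+\Delta_{\mu'}(p)=\gamma+2\Delta_\mu(p)-2\kappa p_a\ge\gamma\qquad\text{for all }p\in\mathcal P.$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ rounds under $\mu$ and $\mu'$. The chain rule gives
$$\mathrm{KL}(\mathbb P,\mathbb P')=2\kappa^2\,\mathbb E\sum_{t\le T}p_{t,a}\le2\kappa R_T(\mu).$$
The Bretagnolle–Huber inequality states that $\int\min\{d\mathbb P,d\mathbb P'\}\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore and Szepesvári, 2020, Chapter 14). Therefore
$$R_T(\mu)+R_T(\mu')\ge\frac{\gamma T}2\,e^{-2\kappa R_T(\mu)}.$$
The left-hand side is $O(\rho(T))$, so
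$$2\kappa_a(\mu)\,R_T(\mu)\ge\ln T-\ln\rho(T)-O(1). \tag{7}$$

**Step 3: Sets not of type I.** If $\min_{p\in\mathcal P}p_a=0$, then $\mu=-e_a$ has $\Delta_\mu(p)=p_a$, so $\kappa_a(\mu)=1$. Since $R_T(\mu)=O(\rho(T))$ and $\ln\rho\le\rho$, inequality (7) gives $\ln T=O(\rho(T))$.

**Step 4: Sets of type III.** Suppose that $\rho(T)\le C\ln T$ for infinitely many $T$. The sets
$$B_n=\{\mu:R_T(\mu)\le n\rho(T)\text{ for all }T\}$$
are closed and cover $\mathbb R^K$. Let $\mu\in B_n$ with $\kappa_a(\mu)>0$. Dividing (7) by $\ln T$ along these values of $T$ gives $\kappa_a(\mu)\ge1/(2nC)$. Hence
$$\mathrm{Free}_a=\bigcup_n\Big(B_n\cap\big\{\kappa_a<1/(2nC)\big\}\Big).$$
Each term is the intersection of a closed set and an open set. So every $\mathrm{Free}_a$ is $F_\sigma$, and $\mathcal P$ is not of type III. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 2

Let $\varphi_t$ be the density of $Z/\sqrt t$. Optimizing the posterior mean reward shows that
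$$\beta_t(\pi)=\int\min_{p\in\mathcal P}\sum_\mu\pi(\mu)\varphi_t(y-\mu)\Delta_\mu(p)\,dy=\inf_g\sum_\mu\pi(\mu)\,w_t(g,\mu). \tag{8}$$

### C.1 From a decomposition to a rule

Subsets of $\rho$-easy sets are $\rho$-easy, so we may assume that the sets of the decomposition are bounded and nonempty. Let $F$ be one of them, with $V_T(F)\le C\rho(T)$ for all $T$.

**Step 1: One horizon.** Fix $N$. By (6), there is a finite set $E\subseteq F$ such that $\sup_{\bar F}W_N(g,\cdot)\le\max_EW_N(g,\cdot)+1$ for all rules $g$. The vectors $(W_N(g,\mu))_{\mu\in E}$ form a convex set. The minimax theorem and (8) thus give $\inf_g\max_EW_N(g,\cdot)=V_N(E)$. Hence some rule $g^{(N)}$ has $W_N\le(C+2)\rho(N)$ on the closure $\bar F$.

**Step 2: All horizons.** Fix $J$, and split $\{1,\dots,J\}$ into the intervals $I_i=\{t\le J:2^i\le\rho(t)<2^{i+1}\}$. On each nonempty $I_i$, use the rule $g^{(\max I_i)}$. On $\bar F$ and for all $T\le J$, the resulting rule satisfies
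$$W_T\le\sum_{i:\,2^i\le\rho(T)}(C+2)2^{i+1}\le4(C+2)\rho(T).$$
Let $J\to\infty$ along a subsequence for which every $g_t$ converges weak\* in $L^\infty$. The limits take values in $\mathcal P$ almost everywhere, because $\mathcal P$ is a countable intersection of closed half-spaces. Each $w_t(\cdot,\mu)$ is weak\* continuous. So the limit rule satisfies the bound for all $T$.

**Step 3: Gluing.** Let $F_1,F_2,\dots$ now denote the closures of the sets, and $g^1,g^2,\dots$ their rules. Set $g_t(y)=g_t^n(y)$, where $n=n_\eta(y)$ and $\eta=t^{-1/4}$. By (2), for large $t$, the index used at $y=\mu+Z/\sqrt t$ differs from $n_0(\mu)$ with probability at most $\mathbb P(\|Z\|>t^{1/4})$. This is summable, so $W_T(g,\mu)=O(\rho(T))$.

### C.2 A prior that defeats all rules

We use the centerpoint theorem (Rado, 1946): for every finitely supported distribution on $\mathbb R^K$, there is a point $c$ in the convex hull of its support such that every closed half-space containing $c$ has mass at least $1/(K+1)$.

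**Lemma 6.** *Let $D=2(K+1)$ and $v>0$. If $E$ is finite and $V_T(E)>Dv$, there is a distribution $\pi$ on $E$ such that $\pi\{\mu:W_T(g,\mu)>v\}\ge1/D$ for all rules $g$.*

*Proof.* Suppose not. There are finitely many subsets of $E$ of the form $\{W_T(g,\cdot)>v\}$. By the minimax theorem for finite games, there are rules $g^i$ and convex weights $\lambda_i$ with the following property. For each $\mu\in E$, the set $I(\mu)=\{i:W_T(g^i,\mu)\le v\}$ has weight at least $1-1/D$.

Fix $t$ and $y$, and let $c\in\mathcal P$ be a centerpoint of the weighted points $g^i_t(y)$. For each $\mu\in E$, the indices with $\Delta_\mu(g_t^i(y))\ge\Delta_\mu(c)$ have weight at least $2/D$. Those among them that lie in $I(\mu)$ have weight at least $1/D$. Thus
$$\Delta_\mu(c)\le D\sum_{i\in I(\mu)}\lambda_i\,\Delta_\mu\big(g^i_t(y)\big).$$
Bound the minimum in (8) by its value at $c$, integrate over $y$, and sum over $t$. For every distribution $\pi$ on $E$, this gives
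$$\sum_{t\le T}\beta_t(\pi)\le D\sum_\mu\pi(\mu)\sum_{i\in I(\mu)}\lambda_iW_T(g^i,\mu)\le Dv,$$
a contradiction. ∎

Assume now that $\mathbb R^K$ is not a countable union of $\rho$-easy sets. Let $U$ be the union of all open sets that are such unions. By Lindelöf's theorem, $U$ is itself such a union, so $F=\mathbb R^K\setminus U$ is nonempty. If $B$ is an open ball centered in $F$, then $F\cap B$ is not $\rho$-easy, since otherwise $B\subseteq U$.

We build random nested balls centered in $F$, starting from any such ball $B_0$. Given $B_{j-1}$, proceed as follows.

1. Choose $T_j$ and a finite set $E_j\subseteq F\cap B_{j-1}$ with $V_{T_j}(E_j)>D(j+1)\rho(T_j)$.
2. Draw $\mu^j\in E_j$ from the distribution of Lemma 6, with $v=(j+1)\rho(T_j)$.
3. Take a ball $B_j$ centered at $\mu^j$, of radius at most $2^{-j}$, with $\bar B_j\subseteq B_{j-1}$. By (6), we can take it so small that $W_{T_j}(g,\cdot)$ varies by at most $1$ on $\bar B_j$, for all rules $g$.

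Each stage has finitely many outcomes. Let $\mu^\infty=\lim_j\mu^j$, and let $\Pi$ be its law.

Fix a rule $g$. Given the earlier stages, the event $W_{T_j}(g,\mu^j)>(j+1)\rho(T_j)$ has probability at least $1/D$. Almost surely, infinitely many of these events occur. Each of them implies $W_{T_j}(g,\mu^\infty)\ge j\rho(T_j)$. This proves the claim on rules, and (5) transfers it to strategies. ∎

### C.3 Proof of Corollary 2

The minimum in (8) is at most $\omega_F(2/\sqrt t)\sum_\mu\pi(\mu)\varphi_t(y-\mu)e^{t|y-\mu|^2/4}$. Integrating gives
$$\beta_t(\pi)\le2^{K/2}\,\omega_F(2/\sqrt t)\qquad\text{for every $\pi$ on $F$}.$$
So a bounded $(2-2\alpha)$-flat set is $T^\alpha$-easy, and a bounded $2$-flat set is $\ln T$-easy. Theorems 3 and 1 give the two sufficiency claims.

Conversely, if $T^\alpha$ is achievable, it is estimable by some rule $g$. The sets $F_n=\{\mu:W_T(g,\mu)\le nT^\alpha\text{ for all }T\}$ cover $\mathbb R^K$. Given $y$ and $r\le1$, take $T=\lfloor r^{-2}\rfloor$ and $p=T^{-1}\sum_{t\le T}\bar g_t(y)$. Lemma 1 gives $\omega_{F_n}(r)\le2^{K/2}nT^{\alpha-1}=O(r^{2-2\alpha})$.

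For the last claim, by Lindelöf's theorem it suffices to consider a set $F$ on which $p(\cdot)$ is $L$-Lipschitz. Given $y$ and $r$, pick $\mu'\in F$ with $|y-\mu'|\le\inf_{\mu\in F}|y-\mu|+r$. For $\mu\in F$,
$$\Delta_\mu(p(\mu'))\le\langle p(\mu)-p(\mu'),\mu-\mu'\rangle\le L\big(2|y-\mu|+r\big)^2\le8Lr^2e^{|y-\mu|^2/r^2}.$$
Hence $F$ is $2$-flat. ∎

## Appendix D. Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

We use the $C^1$ cell decomposition theorem (van den Dries, 1998, Chapter 7, Section 3). Given a definable map on $\mathbb R^K$ and finitely many definable sets, it provides a finite partition of $\mathbb R^K$ into cells such that the map is $C^1$ on each cell and each set is a union of cells. Cells are connected, locally closed $C^1$ submanifolds, and those that are not open are nowhere dense.

**Step 1: Upper bound for definable sets.** Let $p(\mu)$ be the optimal distribution of smallest Euclidean norm. This map and the sets $\mathrm{Free}_a$ are definable. Locally closed sets are $F_\sigma$, so $\mathcal P$ is not of type III. The map $p$ is locally Lipschitz on each cell, so $\ln T$ is estimable by Corollary 2, and achievable by Theorem 1.

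If $\mathcal P$ is a polytope, then $V_T=0$ on the normal cone of each vertex. So the constant rate is estimable, and Theorems 1 and 2 settle this case.

Suppose that $\mathcal P$ is not a polytope. On an open cell, $p$ is a $C^1$ selection of subgradients of $h$, so $h$ is $C^2$ there with $\nabla h=p$. If the Hessian vanished on all open cells, $p$ would take finitely many values on a dense set. By continuity, $h$ would be the support function of their convex hull, which is excluded. So $h$ is $C^2$ with a nonzero Hessian on some open set.

**Step 2: Upper bound for positively curved sets.** The Gauss map is a $C^1$ diffeomorphism. So the optimal distribution is unique, $C^1$ and not locally constant outside the line $\mathbb R\mathbf 1$, and on that line it can be chosen constant. Again $\ln T$ is estimable, and $h$ is $C^2$ with a nonzero Hessian on some open set.

If $\kappa=\kappa_a(\mu)>0$, an optimal distribution $p$ has $p_a=0$ and remains optimal for $\mu+\kappa e_a$. By smoothness, the normal cone at $p$ is $\{c\mathbf 1-\lambda e_a:c\in\mathbb R,\lambda\ge0\}$. It follows that $\{\kappa_a>0\}$ is either empty or equal to $\{c\mathbf 1-\lambda e_a:c\in\mathbb R,\lambda>0\}$. Its complement is $F_\sigma$, so $\ln T$ is achievable.

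**Step 3: Lower bound when $\mathcal P$ is not a polytope.** In both cases there is a segment $\mu_s=\mu^0+sv$, with $|v|=1$, along which $s\mapsto h(\mu_s)$ has second derivative at least some $c>0$. Let $\rho$ be estimable by a rule $g$. By (6) and Baire's theorem, there are $n$ and a nontrivial compact interval $J$ such that $W_T(g,\mu_s)\le n\rho(T)$ for all $T$ and all $s\in J$.

For $p\in\mathcal P$, let $\hat s(p)$ minimize $s\mapsto\Delta_{\mu_s}(p)$ over $J$. This function is nonnegative and $c$-strongly convex, so $\Delta_{\mu_s}(p)\ge\frac c2(s-\hat s(p))^2$.

Draw $s$ from a smooth density on $J$ that vanishes at the endpoints and has finite Fisher information $\mathcal I$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $s$ based on $\mu_s+Z/\sqrt t$ has mean squared error at least $1/(t+\mathcal I)$. Therefore
$$n\rho(T)\ge\frac c2\sum_{t\le T}\frac1{t+\mathcal I},$$
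and $\liminf\rho(T)/\ln T>0$. ∎

### D.2 Proof of Theorem 5

We use the sequence-form representation (von Stengel, 1996). For a trajectory $\tau=(o_1,a_1,\dots,o_H,a_H)$ and a policy $\xi$, let
$$p_\tau(\xi)=\prod_{i\le H}\xi(a_i\mid o_1,a_1,\dots,o_i).$$
The probability of $\tau$ under $\xi$ is $p_\tau(\xi)\,c_\tau$, where $c_\tau\in[0,1]$ depends only on the environment. Let $\mu_\tau\in[0,1]$ be $c_\tau$ times the mean return given $\tau$. The value of $\xi$ is then $\langle p(\xi),\mu\rangle$.

Take as arms the trajectories $\tau$ such that $p_\tau(\xi)>0$ for some $\xi\in\Xi$. Let $\mathcal P$ be the convex hull of the vectors $p(\xi)$, $\xi\in\Xi$. It is a known compact convex subset of $[0,1]^K\setminus\{0\}$, and it is definable by Carathéodory's theorem. An element of $\mathcal P$ is played by drawing a policy from a finite mixture.

To implement $\mathrm{Sample}(p,\tau,n)$, play $p$ for $m=\lceil n/p_\tau\rceil$ episodes, so that $n\le m\le2n/p_\tau$. Let $U_i$ be the return of episode $i$ if its trajectory is $\tau$, and $0$ otherwise. The $U_i\in[0,1]$ are independent, with mean $p_\tau\mu_\tau$ and variance at most $p_\tau$. Return $\sum_iU_i/(mp_\tau)$, clipped to $[0,1]$. The error is at most $1$, and for $x\le1$ Bernstein's inequality gives
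$$\mathbb P(|\hat\mu_\tau-\mu_\tau|\ge x)\le2\exp\Big(-\frac{mp_\tau x^2}{2+2x/3}\Big)\le2e^{-nx^2/3}.$$
So (S) holds. The first paragraph of Step 1 in Appendix D.1 applies unchanged: $\ln T$ is estimable and the sets $\mathrm{Free}_\tau$ are $F_\sigma$. Appendix A then gives regret $O(\ln T)$. ∎

## Appendix E. Proof of Proposition 1

Let $v_1,v_2$ be an orthonormal basis of $\{x\in\mathbb R^3:\sum_ax_a=0\}$, and let $\bar p=(1/3,1/3,1/3)$. Write $\theta=(\langle v_1,\mu\rangle,\langle v_2,\mu\rangle)$.

A compact convex set $\mathcal C\subseteq\mathbb R^2$ yields the set $\mathcal P=\{\bar p+\varepsilon(z_1v_1+z_2v_2):z\in\mathcal C\}$, which is of type I for small $\varepsilon>0$. Its gaps are $\varepsilon$ times those of $\mathcal C$ in the direction $\theta$. In parts 1 and 2, achievability is therefore the same as estimability.

If $|\mu-\mu'|\le1/\sqrt t$, the laws of $\mu+Z/\sqrt t$ and $\mu'+Z/\sqrt t$ are at total variation distance at most $1/2$. Since $\Delta_\mu+\Delta_{\mu'}\ge h(\mu)+h(\mu')-h(\mu+\mu')$ on $\mathcal P$, every rule then satisfies
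$$w_t(g,\mu)+w_t(g,\mu')\ge\tfrac12\big(h(\mu)+h(\mu')-h(\mu+\mu')\big). \tag{9}$$

### E.1 A prescribed optimal rate

Fix an integer $b\ge3$ with $2b^{2\alpha-1}<1$. Build a Cantor set $Q$ from $[0,1]$: each interval of level $k$ has length $b^{-k}$ and keeps its two end subintervals of length $b^{-k-1}$. Let $\rho_k=\rho(b^{2k})$, $d_0=\rho_0$, and $d_k=\rho_k-\rho_{k-1}$ for $k\ge1$.

Let the measure $m$ put mass $d_kb^{-k}$ at the midpoint of each interval of level $k$. Such an interval has total mass
$$m_k=\sum_{j\ge k}2^{j-k}d_jb^{-j},$$
which is finite by the choice of $b$. Let $\mathcal C$ be the set with support function $\theta\mapsto\int|\theta_1-x\theta_2|\,m(dx)$. An optimal point in the direction $\theta$ is
$$z(\theta)=\int\operatorname{sign}(\theta_1-x\theta_2)\,(1,-x)\,m(dx).$$

**Step 1: Upper bound.** Outside the cone where $\theta_2\ne0$ and $s=\theta_1/\theta_2\in Q$, the map $z$ takes countably many values. On each of its level sets, $V_T=0$. The cone is a countable union of compact sets $F$, on each of which $\theta_2$ has constant sign and $s$ is $L$-Lipschitz for some $L$. We show that such a set $F$ is $\rho$-easy.

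Consider the rule that plays the optimal point of some $\mu'\in F$ nearest to the observation, and let $s'$ be the corresponding value of $s$. For $\mu\in F$, we have $|s-s'|\le2L|Z|/\sqrt t$. If $s=s'$, the gap is zero. Otherwise, let $k$ be the last level at which $s$ and $s'$ share an interval. Then $|s-s'|\ge b^{-k}/3$. Only the atoms between $s$ and $s'$ contribute to the gap, which is thus $O(b^{-k}m_k)$.

Level $k$ can occur at time $t$ only if $t\le36L^2b^{2k}|Z|^2$. Summed over $t\le T$, these probabilities are $O(\min\{T,b^{2k}\})$. Let $N$ be minimal with $T\le b^{2N}$. Uniformly on $F$, and up to constant factors,
$$W_T\lesssim\sum_kb^{-k}m_k\,b^{2\min\{k,N\}}=\sum_jd_j(2/b)^j\sum_{k\le j}(2b)^{-k}b^{2\min\{k,N\}}\lesssim\sum_{j\le N}d_j+\sum_{j>N}(2/b)^{j-N}\rho_j .$$
The first sum on the right is $\rho_N$. The second is $O(\rho_N)$, because $\rho_j\le Cb^{2\alpha(j-N)}\rho_N$. Since $\rho_N=O(\rho(T))$, the set $F$ is $\rho$-easy by (8). So $\rho$ is achievable, and so is every $\rho'$ with $\rho=O(\rho')$.

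**Step 2: Lower bound.** Let $\rho'$ be estimable by $g$, and identify $s\in Q$ with $\mu=sv_1+v_2$. By Baire's theorem, there are $n$ and an interval $I$, of some level $k_0$, such that $W_T(g,\cdot)\le n\rho'(T)$ on $Q\cap I$ for all $T$.

For $k>k_0$, exchange by translation the two children of every interval of level $k$. This map $s\mapsto s'$ preserves the uniform Cantor measure on $Q\cap I$. The points $s$ and $s'$ are within $b^{-k}$ of each other. An atom of mass $d_kb^{-k}$ lies between them, at distance at least $b^{-k}/6$ from both. So the right-hand side of (9) is at least $\varepsilon d_kb^{-2k}/6$.

Average over $s$, and sum over $b^{2k-2}<t\le b^{2k}$ and over $k_0<k\le N$. This gives $\rho_N-\rho_{k_0}=O(\rho'(b^{2N}))$. Since $\rho'\ge1$ and $\rho_{N+1}=O(\rho_N)$, we conclude that $\rho=O(\rho')$.

### E.2 A smooth strictly convex set with a slow rate

Let $Q$ be the middle-third Cantor set. Let $\psi\ge0$ be a $C^\infty$ function that is positive exactly on $(0,1)$ and has integral $1$. Take numbers $0<\varepsilon_k\le e^{-k^2}$, to be fixed below. Define $f$, up to an affine function, by

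- $f''=0$ on $Q$;
- $f''(x)=\varepsilon_k\,\psi(3^k(x-x_-))$ on each gap $(x_-,x_+)$ of length $3^{-k}$;
- $f''(x)=\exp(-1/\operatorname{dist}(x,[0,1]))$ outside $[0,1]$.

Then $f$ is $C^\infty$, strictly convex and coercive. Let $A>\max_{[0,1]}f$. Let $\chi$ be a superlinear $C^\infty$ function that vanishes on $(-\infty,A]$ and has $\chi''>0$ on $(A,\infty)$. The set
$$\mathcal C=\{z:f(z_1)+\chi(z_2)\le z_2\}$$
is compact and strictly convex, with a $C^\infty$ boundary. For $x\in[0,1]$, its optimal point in the direction $\theta(x)=(f'(x),-1)$ is $(x,f(x))$.

Identify $\theta$ with $\mu=\theta_1v_1+\theta_2v_2$. For a gap of length $3^{-k}$, the points $\theta(x_-)$ and $\theta(x_+)$ are at distance $r_k=\varepsilon_k3^{-k}$. By scaling, the right-hand side of (9) for this pair equals $c\,r_k3^{-k}$, where $c>0$ depends only on $\psi$ and $\varepsilon$. With $T_k=\lfloor r_k^{-2}\rfloor$, every rule therefore satisfies
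$$W_{T_k}(g,\theta(x_-))+W_{T_k}(g,\theta(x_+))\ge\tfrac c2\,3^{-k}\sqrt{T_k}.$$
Since $\rho=o(\sqrt T)$, we can choose $\varepsilon_k$ so small that $3^{-k}\sqrt{T_k}\ge k\rho(T_k)$.

If $\rho$ were estimable, Baire's theorem would give a bound $W_T(g,\theta(x))\le n\rho(T)$ for all $T$ and all $x$ in a nonempty relatively open part of $Q$. Such a part contains both endpoints of a gap of length $3^{-k}$ for every large $k$. This is a contradiction.

### E.3 A set of type III

Let $U_m\subseteq\mathbb R^2$ be the set of $2^m$-th roots of unity, and let
$$\mathcal C=\big\{(z,w)\in\mathbb R^2\times[0,1]:\ \langle z,u\rangle+w/m\le1\text{ for all }m\ge2\text{ and }u\in U_m\big\}.$$
On $\mathcal C$ we have $|z|\le1$, and the section $w=0$ is the unit disc. Extend $\bar p,v_1,v_2$ by a zero fourth coordinate. For small $\varepsilon>0$, let
$$\mathcal P=\big\{(1-\varepsilon w)\bar p+\varepsilon(z_1v_1+z_2v_2)+\varepsilon we_4:\ (z,w)\in\mathcal C\big\}.$$

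**Step 1: The rate $\ln T$ is estimable.** Fix $j\ge1$, and take $m\ge2$ with $\cos(\pi2^{-m})\ge1-1/(2mj)$. For $w\ge1/j$, the constraints of level $m$ imply
$$|z|\le\frac{1-w/m}{\cos(\pi2^{-m})}\le1-\frac w{2m},$$
and hence imply all constraints of level at least $2m$. So $\mathcal C\cap\{w\ge1/j\}$ is a polytope.

Consequently, if $\mu$ has an optimal point with $w>0$, then one of countably many vertices is optimal for $\mu$. For all other $\mu$, the point $(\theta/|\theta|,0)$ is optimal if $\theta\neq0$, and the point $(0,0)$ is optimal if $\theta=0$. Each of these choices is locally Lipschitz, so Corollary 2 applies.

**Step 2: The set is of type III.** For $\mu=\theta_1v_1+\theta_2v_2$ with $|\theta|=1$,
$$\kappa_4(\mu)=\inf\big\{(1-\langle\theta,z\rangle)/w:\ (z,w)\in\mathcal C,\ w>0\big\}.$$
If $\theta\in U_m$, this is at least $1/m$.

If $\theta$ lies in no $U_m$, fix $\delta\in(0,1)$ and consider the point $((1-\delta w)\theta,w)$. It satisfies all constraints of level $m\ge1/\delta$. For small $w>0$ it also satisfies the finitely many others, since $\langle\theta,u\rangle<1$ for each of them. So $\kappa_4(\mu)\le\delta$, and hence $\kappa_4(\mu)=0$.

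Thus $\mathrm{Free}_4$ meets a circle in the complement of a countable dense set. By Baire's theorem, this is not an $F_\sigma$ set. So $\mathcal P$ is of type III, and Theorems 1 and 2 conclude the proof. ∎
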